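\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lb}{\mathcal{L}_{\beta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\ev}{\boldsymbol{\delta}}
\DeclareMathOperator*{\argmin}{argmin}

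\begin{document}

\begin{center}
\large\bf A Short Convergence Proof of the Splitting Method for Support Vector Machine in Reproducing Kernel Banach Space
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\noindent{\bf Abstract:}
In this paper, we give a short proof of the theorem of Mo, Wei and Ye that their splitting method for support vector machine in reproducing kernel Banach space converges to a stationary point when the loss function is lower semi-continuous and subanalytic. We parametrize the graph of the loss function by analytic arcs. Since the first step of the method is an exact minimization, the derivatives along these arcs vanish, and the classical \L ojasiewicz inequality for analytic functions is enough. The proof needs neither the nonsmooth Kurdyka-\L ojasiewicz theory nor an analysis of cluster points. The assumptions are unchanged, and one penalty threshold serves for all initial values.

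\medskip
\noindent{\bf Keywords:} support vector machine, reproducing kernel Banach space, splitting method, \L ojasiewicz inequality.

\noindent\hrulefill

\section{Introduction}\label{sec:1}

A support vector machine (SVM) is trained by minimizing a regularized empirical risk over a function space built from a kernel. The classical theory treats convex loss functions in a reproducing kernel Hilbert space (see \cite{SC}), and it extends to reproducing kernel Banach spaces (RKBS, see \cite{XY}). For lower semi-continuous loss functions, paper \cite{MY} studies a splitting method based on the alternating direction method of multipliers (ADMM) in the Hilbert case. Paper \cite{MWY} carries this method over to the $\frac{2m}{2m-1}$-norm RKBS. Its main theorem says that the whole iterative sequence converges to a stationary point once the penalty parameter is large enough.

The proof in \cite{MWY} follows \cite{GHW,LP}. It shows that the augmented Lagrangian decreases, has the nonsmooth Kurdyka-\L ojasiewicz (KL) property, and is constant on the set of cluster points. It then applies the uniformized KL property of \cite{BST}, bounds a limiting subgradient by the previous step, and obtains stationarity from chain and sum rules in the Banach space. Paper \cite{TP} simplifies the descent analysis of nonconvex ADMM by means of the Douglas-Rachford envelope of \cite{PSB}, but it requires one term to have a Lipschitz gradient. This fails here for $m>1$: as a function of the sample values, the regularization term has a gradient that is homogeneous of degree $\frac{1}{2m-1}$. The recent paper \cite{LYCM} allows two nonsmooth terms, under prox-regularity and subtransversality conditions that are not assumed here.

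In this paper, we prove the theorem of \cite{MWY} in three steps. First, a single comparison shows that the multiplier moves little at every iteration, so that the optimal value of the first subproblem decreases. Next, we parametrize the graph of each one-variable loss by analytic arcs. That optimal value is then a value of an analytic function whose derivatives along the arcs vanish, and the classical \L ojasiewicz inequality gives a telescoping bound for the steps. Finally, Young's inequality gives stationarity in one line. The first step also settles a point about quantifiers. In the arXiv version of \cite{MWY}, the threshold for the penalty parameter $\beta$ involves a constant $\nu$ extracted from the iterative sequence, which itself depends on $\beta$. Our threshold depends only on the problem.

Several ingredients are borrowed. The reduction in Section \ref{sec:3}, the monotonicity estimate behind (\ref{mono}), and the idea that the iterates cannot stay near the origin come from \cite{MWY}. Our merit value is the envelope of \cite{PSB,TP}. KL arguments for such optimal values appear in \cite{BP,TSP}, and the telescoping argument is the one of \cite{AMA}. Smooth parametrization is also a familiar device in optimization (see \cite{LKB}). Our contribution is the uniform estimate in Lemma \ref{lem:descent} and the use of arcs in Lemma \ref{lem:loj}. We assume no lemma of \cite{MWY}. The only quoted results are two classical facts of analytic geometry, stated in Subsection \ref{sec:4.1}.

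The paper has the following plan. Sections \ref{sec:2} and \ref{sec:3} describe the problem and the method. Section \ref{sec:4} contains the convergence proof, and Section \ref{sec:5} illustrates its two lemmas.

\section{Support Vector Machines in $\frac{2m}{2m-1}$-norm Reproducing Kernel Banach Space}\label{sec:2}

In this section, we fix the notation. Throughout, $m\in\N$, $p:=\frac{2m}{2m-1}\in(1,2]$, $\|\cdot\|$ is the Euclidean norm, and $0^{0}:=1$.

\subsection{The Space and the Optimization}

Let $X$ be the sample space, and let $\phi_n:X\to\R$, $n\in\N$, be basis functions with $\sum_n|\phi_n(\bx)|<\infty$ for each $\bx\in X$. The RKBS $\B:=\B_K^{p}(X)$ with kernel $K(\bx,\bx')=\sum_n\phi_n(\bx)\phi_n(\bx')$ is the copy of $l^p$ formed by the functions
$$
f=\sum_{n\in\N}a_n\phi_n,\qquad \|f\|_{\B}^{p}:=\sum_{n\in\N}|a_n|^{p}<\infty .
$$
Given training data $(\bx_1,y_1),\dots,(\bx_N,y_N)\in X\times Y$, put $\bP_n:=(\phi_n(\bx_1),\dots,\phi_n(\bx_N))^T$. Since $\sum_n\|\bP_n\|<\infty$, the sampling map
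$$
\ev f:=(f(\bx_1),\dots,f(\bx_N))^T=\sum_{n\in\N}a_n\bP_n
$$
is a bounded linear map from $\B$ to $\R^N$. For a lower semi-continuous loss function $L:X\times Y\times\R\to[0,\infty)$, put $\ell_i:=\frac1N L(\bx_i,y_i,\cdot)$ and $F(\ba):=\sum_{i=1}^N\ell_i(\alpha_i)$. For $\lambda>0$, the SVM is given by the Optimization
\begin{equation}\label{svm}
\inf_{f\in\B}\ \T(f),\qquad \T(f):=F(\ev f)+\lambda\|f\|_{\B}^{p}.
\end{equation}

We write $v\in\hat\partial g(z)$, and call $v$ a Fr\'echet subgradient, if $g(z')\ge g(z)+\langle z'-z,v\rangle-o(\|z'-z\|)$ as $z'\to z$. The limiting subdifferential $\partial g(z)$ always contains $\hat\partial g(z)$. On $\R$, it consists of the limits of $v_j\in\hat\partial g(z_j)$ with $z_j\to z$ and $g(z_j)\to g(z)$ (see \cite[Definition 8.3]{RW} and \cite[Definition 1.77]{Mor}). A point $f$ is stationary for Optimization (\ref{svm}) if $0\in\partial\T(f)$.

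\subsection{Tensor and Young's Inequality}

For $\bc\in\R^N$, define
$$
h(\bc):=\frac1{2m}\sum_{n\in\N}(\bP_n^T\bc)^{2m},\qquad
A(\bc):=\sum_{n\in\N}(\bP_n^T\bc)^{2m-1}\bP_n,\qquad
s(\bc):=\sum_{n\in\N}(\bP_n^T\bc)^{2m-1}\phi_n .
$$
Then $h$ is a polynomial and $A=\nabla h$. In the tensor notation of \cite{MWY}, $2m\,h(\bc)=\mathcal{A}_K^{2m}\bc^{2m}$ and $A(\bc)=\mathcal{A}_K^{2m}\bc^{2m-1}$. The map $s:\R^N\to\B$ is continuous by dominated convergence, and
$$
\ev s(\bc)=A(\bc),\qquad \|s(\bc)\|_{\B}^{p}=\bc^TA(\bc)=2m\,h(\bc).
$$
Summing Young's inequality $ab\le\frac1p|a|^p+\frac1{2m}b^{2m}$ with $a=a_n$ and $b=\bP_n^T\bc$, we obtain
\begin{equation}\label{young}
\bc^T\ev f-h(\bc)\le\tfrac1p\|f\|_{\B}^{p}\quad\text{for all } f\in\B,\quad\text{with equality for } f=s(\bc).
\end{equation}

\section{Splitting Method for Support Vector Machines}\label{sec:3}

In this section, we recall the method of \cite{MWY} and eliminate its multiplier. For $\beta>0$, let $G(\bc):=\lambda\|s(\bc)\|_{\B}^p$ and
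$$
\Lb(\ba,\bc,\bg):=F(\ba)+G(\bc)+\bg^T(\ba-A(\bc))+\frac\beta2\|\ba-A(\bc)\|^2 .
$$
From an arbitrary initial value $(\ba_0,\bc_0,\bg_0)$, the method computes
\begin{align}
\ba_{k+1}&\in\argmin_{\ba\in\R^N}\ \Lb(\ba,\bc_k,\bg_k),\tag{S-1}\label{S1}\\
\bc_{k+1}&\in\argmin_{\bc\in\R^N}\ \Lb(\ba_{k+1},\bc,\bg_k),\tag{S-2}\label{S2}\\
\bg_{k+1}&:=\bg_k+\beta(\ba_{k+1}-A(\bc_{k+1})),\tag{S-3}\label{S3}\\
s_{k+1}&:=s(\bc_{k+1}).\tag{S-4}\label{S4}
\end{align}

\begin{remark}\label{rem:scale}
Dividing $L$, $\lambda$, $\beta$ and all $\bg_k$ by $p\lambda$ only rescales $\T$ and $\Lb$. It does not affect $\ba_k$, $\bc_k$, $s_k$, the stationary points, or Assumption \ref{ass} below. From now on, we therefore take $\lambda=1/p$.
\end{remark}

Subproblem (\ref{S1}) has a solution because $F$ is nonnegative and lower semi-continuous. For (\ref{S2}), fix $\ba$ and $\bg$, and let $\bar\bc$ minimize the coercive polynomial $h(\bc)-\ba^T\bc+\frac1{2\beta}\|\bc-\bg\|^2$. Then $\bar\bc=\bg+\beta(\ba-A(\bar\bc))$. For any $\bc$, with $\be:=A(\bc)-A(\bar\bc)$, expanding the square gives
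\begin{equation}\label{cstep}
\Lb(\ba,\bc,\bg)-\Lb(\ba,\bar\bc,\bg)=G(\bc)-G(\bar\bc)-\bar\bc^T\be+\frac\beta2\|\be\|^2\ge\frac\beta2\|\be\|^2,
\end{equation}
because $G(\bc)-\bar\bc^TA(\bc)\ge-h(\bar\bc)=G(\bar\bc)-\bar\bc^TA(\bar\bc)$ by (\ref{young}). Under our assumptions $A$ is injective (see (\ref{mono})), so $\bar\bc$ is the only minimizer. Taking $(\ba,\bg)=(\ba_{k+1},\bg_k)$, we get $\bc_{k+1}=\bar\bc=\bg_{k+1}$.

Thus $\bg_k=\bc_k$ for $k\ge1$, and we may work with
$$
P(\ba,\bc):=\Lb(\ba,\bc,\bc)=F(\ba)+Q(\ba,\bc),\qquad
Q(\ba,\bc):=\bc^T\ba-h(\bc)+\frac\beta2\|\ba-A(\bc)\|^2 ,
$$
where $Q$ is a polynomial. For $k\ge1$, put $\bd_k:=\bc_{k+1}-\bc_k$ and $\be_k:=A(\bc_{k+1})-A(\bc_k)$. Then (\ref{S1}) and (\ref{S3}) become
\begin{gather}
V_k:=P(\ba_{k+1},\bc_k)=\min_{\ba\in\R^N}P(\ba,\bc_k),\label{V}\\
\ba_{k+1}=A(\bc_{k+1})+\bd_k/\beta=A(\bc_k)+\be_k+\bd_k/\beta.\label{alpha}
\end{gather}

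\section{Convergence Analysis}\label{sec:4}

In this section, we deduce the convergence of $\{s_k\}$ from the behaviour of the numbers $V_k$.

\subsection{Assumptions}\label{sec:4.1}

We work under the hypotheses of \cite[Assumption 4.1]{MWY}.

\begin{assumption}\label{ass}
For all $\bx\in X$ and $y\in Y$,

(i) $L(\bx,y,\cdot)$ is lower semi-continuous and subanalytic, that is, its graph is a subanalytic set;

(ii) $L(\bx,y,\cdot)$ is continuous at $0$;

(iii) $0\notin\partial L(\bx,y,\cdot)(0)$.

\noindent In addition,

(iv) the matrices $\bP_n\bP_n^T$, $n\in\N$, span the $\frac{N(N+1)}2$-dimensional space of symmetric matrices.
\end{assumption}

We extract two constants from these conditions. First, there is $\varepsilon>0$ such that
\begin{equation}\label{gap}
v\in\hat\partial\ell_1(t)\quad\Longrightarrow\quad\max\{|t|,|v|\}\ge\varepsilon .
\end{equation}
Otherwise, there are $v_j\in\hat\partial\ell_1(t_j)$ with $(t_j,v_j)\to(0,0)$. Then $\ell_1(t_j)\to\ell_1(0)$ by (ii), which contradicts (iii).

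Second, there is $\mu>0$ such that
\begin{equation}\label{mono}
(\bc-\bc')^T(A(\bc)-A(\bc'))\ge\mu\max\{\|\bc\|,\|\bc'\|\}^{2m-2}\|\bc-\bc'\|^2\quad\text{for all }\bc,\bc'\in\R^N .
\end{equation}
To see this, consider the polynomial $W(\bc,\bd):=\sum_n(\bP_n^T\bc)^{2m-2}(\bP_n^T\bd)^2$. If $W(\bc,\bd)=0$, then $\bc^T\bP_n\bP_n^T\bd=0$ for all $n$, so (iv) gives $\bc^TS\bd=0$ for every symmetric $S$. The choice $S=\bc\bd^T+\bd\bc^T$ yields $\|\bc\|\|\bd\|=0$. Hence $W$ has a minimum $2\mu>0$ on pairs of unit vectors, and $W(\bc,\bd)\ge2\mu\|\bc\|^{2m-2}\|\bd\|^2$ by homogeneity. For real $a$ and $b$,
$$
(a-b)(a^{2m-1}-b^{2m-1})\ge\tfrac12(a^{2m-2}+b^{2m-2})(a-b)^2,
$$
since the difference is $\frac12(a^{2m-2}-b^{2m-2})(a^2-b^2)\ge0$. Summing with $a=\bP_n^T\bc$ and $b=\bP_n^T\bc'$ proves (\ref{mono}).

Now let $M:=\max_{\|\bc\|=1}\|A(\bc)\|$. We fix $\rho>0$ with $5\rho\le\varepsilon$ and $(M+\mu)\rho^{2m-1}\le\varepsilon$, and we set
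\begin{equation}\label{bmin}
\beta_{min}:=\frac{2}{\mu\rho^{2m-2}} .
\end{equation}
This number does not involve the iterates. To undo the normalization of Remark \ref{rem:scale}, multiply it by the original value of $p\lambda$.

Finally, we state the two classical facts that we use.

\medskip
\noindent{\bf (A) Analytic arcs.} \emph{Let $\Gamma\subseteq\R^2$ be the closure of the graph of a subanalytic function on $\R$. Every bounded subset of $\Gamma$ is covered by finitely many arcs $\sigma((-1,1))$, where each $\sigma:[-1,1]\to\Gamma$ extends to a real analytic map near $[-1,1]$. Constant arcs are allowed.}

Indeed, $\Gamma$ is closed, subanalytic and one-dimensional. By the uniformization theorem \cite[Theorem 0.1]{BM}, it is the image of a one-dimensional real analytic manifold under a proper analytic map. The preimage of a compact set is covered by finitely many coordinate intervals.

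\medskip
\noindent{\bf (B) \L ojasiewicz inequality.} \emph{Let $E$ be real analytic near a compact subset $Z$ of a Euclidean space. There are $C,\eta>0$ and $\theta\in(0,1)$ such that $|E(z)|^\theta\le C\|\nabla E(z)\|$ for all $z\in Z$ with $|E(z)|<\eta$.}

Near each zero of $E$, this is the inequality of \cite{Loj} (see \cite[Proposition 6.8]{BM}). Finitely many such neighbourhoods cover $Z\cap E^{-1}(0)$, and $|E|$ has a positive lower bound on the rest of $Z$.

\subsection{Convergence of Splitting Method}

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold and let $\beta>\beta_{min}$. For every initial value and every choice of minimizers in (\ref{S1}), the sequence $\{s_k\}$ converges in the norm of $\B$ to a stationary point $s_*$ of Optimization (\ref{svm}). Moreover,
\begin{equation}\label{prox}
\T(s_*)\le\T(f)+\frac\beta2\|\ev(f-s_*)\|^2\quad\text{for all }f\in\B .
\end{equation}
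\end{theorem}

The hypotheses of the theorem are in force throughout this subsection. We compare $\|\be_k\|$ first with the decrease of $V_k$, and then with the distance from $V_k$ to its limit.

\begin{lemma}\label{lem:descent}
For every $k\ge1$,
$$
\|\bd_k\|\le\frac\beta2\|\be_k\|\qquad\text{and}\qquad\frac\beta4\|\be_k\|^2\le V_k-V_{k+1}.
$$
\end{lemma}

\begin{proof}
Suppose that $\beta\|\be_k\|<2\|\bd_k\|$, and let $R:=\max\{\|\bc_k\|,\|\bc_{k+1}\|\}$. By (\ref{mono}), the Cauchy-Schwarz inequality and (\ref{bmin}),
$$
\mu R^{2m-2}\le\frac{\|\be_k\|}{\|\bd_k\|}<\frac2\beta<\mu\rho^{2m-2}.
$$
This is impossible for $m=1$. For $m>1$, it gives $R<\rho$ and hence $\|\bd_k\|<2\rho$. By (\ref{V}) and (\ref{alpha}), the vector
$$
\bv:=-\nabla_{\ba}Q(\ba_{k+1},\bc_k)=-\bc_{k+1}-\beta\be_k
$$
is a Fr\'echet subgradient of $F$ at $\ba_{k+1}$. But
$$
\|\bv\|<\rho+2\|\bd_k\|<5\rho\le\varepsilon,\qquad
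\|\ba_{k+1}\|\le M\rho^{2m-1}+\frac{2\rho}\beta<(M+\mu)\rho^{2m-1}\le\varepsilon ,
$$
so the first coordinates of $\ba_{k+1}$ and $\bv$ violate (\ref{gap}). This proves the first inequality. Now (\ref{V}), (\ref{alpha}) and (\ref{cstep}) give
\begin{align*}
V_{k+1}\le P(\ba_{k+1},\bc_{k+1})&=\Lb(\ba_{k+1},\bc_{k+1},\bc_k)+\frac1\beta\|\bd_k\|^2\\
&\le V_k-\frac\beta2\|\be_k\|^2+\frac1\beta\|\bd_k\|^2\le V_k-\frac\beta4\|\be_k\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor}
The sequences $\{\bc_k\}$, $\{\ba_k\}$ and $\{F(\ba_k)\}$ are bounded, and $\{V_k\}$ decreases to a finite limit $V_*$.
\end{corollary}

\begin{proof}
If $\|\bc\|\ge\rho$, then (\ref{mono}) with $\bc'=\boldsymbol 0$ gives $G(\bc)=\frac1p\bc^TA(\bc)\ge\frac\mu2\|\bc\|^{2m}\ge\frac1\beta\|\bc\|^2$. Since $G\ge0$, we have $G(\bc)\ge\frac1\beta(\|\bc\|^2-\rho^2)$ for all $\bc$. The last two terms of $\Lb(\ba,\bc,\bc)$ add up to at least $-\frac1{2\beta}\|\bc\|^2$. Hence
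$$
V_1\ge V_k\ge F(\ba_{k+1})+\frac{\|\bc_k\|^2}{2\beta}-\frac{\rho^2}\beta .
$$
The claims follow from $F\ge0$, (\ref{alpha}) and Lemma \ref{lem:descent}.
\end{proof}

We write $r_k:=V_k-V_*$, so that $\{r_k\}$ decreases to $0$.

\begin{lemma}\label{lem:loj}
There are $C>0$ and $\theta\in(0,1)$ such that $r_k^\theta\le C\|\be_k\|$ for all large $k$.
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the closure of the graph of $\ell_i$. By lower semi-continuity, $w\ge\ell_i(u)$ for all $(u,w)\in\Gamma_i$. By Corollary \ref{cor} and (A), the points
$$
z_{k,i}:=\big((\ba_{k+1})_i,\ \ell_i((\ba_{k+1})_i)\big),\qquad k\ge1,
$$
lie on finitely many analytic arcs in $\Gamma_i$. Each choice of one such arc $(u_i,w_i)$ for every $i$ defines a function
$$
E(\bt,\bc):=\sum_{i=1}^Nw_i(t_i)+Q(\bu(\bt),\bc)-V_*,\qquad \bu(\bt):=(u_1(t_1),\dots,u_N(t_N))^T .
$$
There are finitely many of these functions. Each is analytic near the compact set $Z:=[-1,1]^N\times D$, where $D$ is a closed ball containing $\{\bc_k\}$.

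Given $k$, choose the arcs and $\bt\in(-1,1)^N$ such that $(u_i(t_i),w_i(t_i))=z_{k,i}$ for all $i$. By (\ref{V}),
$$
E(\bt',\bc_k)\ge P(\bu(\bt'),\bc_k)-V_*\ge r_k=E(\bt,\bc_k)\quad\text{for all }\bt'\in(-1,1)^N .
$$
Therefore $\nabla_{\bt}E(\bt,\bc_k)=\boldsymbol 0$. Since $\nabla_{\bc}Q(\ba,\bc)=(I-\beta\nabla^2h(\bc))(\ba-A(\bc))$, (\ref{alpha}) and Lemma \ref{lem:descent} give
$$
\|\nabla E(\bt,\bc_k)\|=\big\|(I-\beta\nabla^2h(\bc_k))(\be_k+\bd_k/\beta)\big\|
\le\frac32\max_{\bc\in D}\|I-\beta\nabla^2h(\bc)\|\,\|\be_k\| .
$$
As $r_k\to0$, it remains to apply (B) to the finitely many functions $E$ and to take the largest exponent and the largest constant.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm}]
Let $k$ be large. If $r_k>0$, then $\be_k\ne\boldsymbol 0$ by Lemma \ref{lem:loj}. The concavity of $r\mapsto r^{1-\theta}$ and the two lemmas yield
$$
r_k^{1-\theta}-r_{k+1}^{1-\theta}\ge(1-\theta)\frac{r_k-r_{k+1}}{r_k^\theta}\ge\frac{(1-\theta)\beta}{4C}\|\be_k\|\ge\frac{1-\theta}{2C}\|\bd_k\| .
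$$
If $r_k=0$, then both ends of this chain vanish by Lemma \ref{lem:descent}. Summing over $k$, we obtain $\sum_k\|\bd_k\|<\infty$. Hence $\{\bc_k\}$ has a limit $\bc_*$, and $s_k\to s_*:=s(\bc_*)$ in $\B$. By (\ref{alpha}), we also have $\ba_k\to A(\bc_*)=\ev s_*$.

For any $f\in\B$, the lower semi-continuity of $P$, (\ref{V}) and (\ref{young}) give
$$
\T(s_*)=P(\ev s_*,\bc_*)\le\lim_{k\to\infty}V_k\le\lim_{k\to\infty}P(\ev f,\bc_k)=P(\ev f,\bc_*)\le\T(f)+\frac\beta2\|\ev(f-s_*)\|^2 .
$$
This is (\ref{prox}). Its last term is $O(\|f-s_*\|_{\B}^2)$, so $0\in\hat\partial\T(s_*)\subseteq\partial\T(s_*)$.
\end{proof}

\begin{remark}
Taking $f=s(\bc)$ in (\ref{prox}) shows that $\bc_*$ is also stationary for the tensor Optimization $\min_{\bc}F(A(\bc))+G(\bc)$ of \cite{MWY}.
\end{remark}

\section{Examples}\label{sec:5}

In this section, we give one example for each lemma. Neither is needed for the proof.

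\subsection{Piecewise Analytic Loss Functions}

Suppose that each $\ell_i$ has finitely many pieces, and that each piece extends analytically across its finite end points. This covers the Hinge loss, the squared Hinge loss and the two nonconvex loss functions tested in \cite{MWY}. Then (A) is immediate: over a bounded interval, each piece of the graph is an arc and each break point is a constant arc. For these loss functions, (B) is the only quoted result in the proof.

\subsection{A Cycle near the Origin}

The use of Assumption \ref{ass} (iii) in Lemma \ref{lem:descent} cannot be avoided by enlarging $\beta$. Let $N=1$, $m=2$, $\lambda=\frac34$ and $\sum_n\phi_n(\bx_1)^4=1$, so that $A(c)=c^3$. Take
$$
L(\bx,y,t)=\max\big\{0,\ 1-\tfrac34\,9^{1/3}|t|^{4/3}\big\}.
$$
Conditions (i), (ii) and (iv) hold, while (iii) fails. Let $\beta\ge3$ and $c_k=\gamma_k=\pm\beta^{-1/2}$. Since $c_k=\beta c_k^3$, step (\ref{S1}) minimizes $\ell_1(\alpha)+\frac\beta2\alpha^2$, whose minimizers are $\pm3\beta^{-3/2}$. We may thus choose $\alpha_{k+1}=-3c_k^3$. The equation $c_{k+1}+\beta c_{k+1}^3=c_k+\beta\alpha_{k+1}=-2c_k$ then gives $c_{k+1}=-c_k$. Hence, for every $\beta\ge3$, the method has a run with $s_{k+1}=-s_k\ne0$.

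\section{Final Remarks}\label{sec:6}

Each hypothesis of \cite{MWY} has one role in the proof. Condition (iv) is used only through (\ref{mono}). Conditions (ii) and (iii) are used only through (\ref{gap}), so it is enough to impose them at one training point. Subanalyticity is used only to cover $N$ plane curves by arcs. The argument of Lemma \ref{lem:loj} may therefore be useful for other methods in which one step exactly minimizes a separable subanalytic term plus an analytic one.

\end{document}
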